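\documentclass[1p]{elsarticle}
\usepackage{amssymb,amsmath,amsfonts,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{asmp}{Assumption}
\newtheorem{rmrk}{Remark}
\newtheorem{fact}{Fact}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Nearly Minimax Recovery of Piecewise Constant Images With Smooth Edges From Noisy Compressive Measurements by Moreau Enhanced TGV}
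\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper establishes an error bound for generalized Moreau enhanced minimization induced (GME-MI) models, which place a nonconvex penalty inside a convex cost function. We work in the planar continuum with a class of MI penalties containing total variation and second-order total generalized variation (TGV) with any fixed weight. The unknown image is piecewise constant up to a global background (affine for TGV), and its edges are separated $C^2$ curves with contrast bounded below. From $d$ Gaussian or random sign measurements at a fixed noise level, the enhanced model attains squared error $O(d^{-2/3}\log^{11/3}d)$ with high probability. No estimator improves on $d^{-2/3}$ over this class. The proof rests on showing that enhancement makes the bias exponentially small in the reciprocal of the regularization parameter. In white noise denoising at level $\eps$, the enhanced model has risk $O(\eps^{4/3})$ up to logarithms, whereas the same penalty without enhancement has risk at least of order $\eps^{8/7}$ for every deterministic regularization parameter.
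\end{abstract}

\end{frontmatter}
\biboptions{sort&compress}

\section{Introduction}

Total variation (TV) \cite{ROF} and total generalized variation (TGV) \cite{TGV} are standard penalties for imaging inverse problems. Both reduce the contrast of edges. This limits the regularization parameter: a large value suppresses the random wiggles of a reconstructed edge, but it also shrinks the jump across the edge.

The convex-nonconvex strategy addresses shrinkage by subtracting a generalized Moreau envelope from a convex penalty, in such a way that the total cost stays convex \cite{GMC,Lanza,LiGME}. Kuroda \cite{Kuroda} extended it to \emph{minimization induced (MI)} penalties, which include TGV, and gave a globally convergent algorithm for the resulting \emph{generalized Moreau enhanced MI (GME-MI)} models. In experiments with Gaussian compressive measurements, GME-TGV was much more accurate than optimally tuned TGV. The evidence given in \cite{Kuroda} that underestimation is removed for TGV is numerical.

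This leaves open what the enhancement achieves as an estimator. Does it only improve constants, or can it make a TGV model statistically optimal, even when the measurement operator is far from injective?

We answer this question for the classical model of piecewise constant images with separated $C^2$ edges and contrast bounded below, allowing also a global background that the penalty ignores. Our contributions are the following.
\begin{enumerate}
\item For a class of continuum MI penalties that contains TV and second-order TGV with any fixed weight, we prove the deterministic bound
\[
\|\hat x-f\|^2\le C\bigl(\delta^{4/3}\lambda^{-1/3}+\exp(-c/\lambda)\bigr)\qquad(\sqrt\delta\le\lambda\le c)
\]
for the GME-MI estimate $\hat x$ of such an image $f$ (Theorem \ref{theo:main}). Here $\lambda$ is the regularization parameter, and $\delta$ quantifies both the noise and the distortion of the measurement operator. In noiseless denoising the bias is thus exponentially small, whereas it is at least $c\lambda$ without enhancement.
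\item We deduce that $d$ random measurements with a fixed noise level give squared error $O(d^{-2/3}\log^{11/3}d)$ with high probability. This is minimax optimal up to the logarithm, as is the corresponding rate for white noise denoising (Theorem \ref{theo:rates}).
\item As a benchmark, we show that in denoising the same penalty without enhancement is worse by a power of the noise level, for every deterministic $\lambda$ (Theorem \ref{theo:lower}).
\end{enumerate}

\subsection{Comparison With Related Work}

The closest statistical result on Moreau enhancement that we know is due to Liu, Molstad, and Chi \cite{Liu}. It concerns group sparse regression and gives an error bound of the same order as for the convex penalty. The bias of convex penalties is studied in general by Bellec \cite{Bellec}. We know of no earlier convergence rate for GME-TGV.

For discrete TV denoising of $N$ pixels, H\"utter and Rigollet \cite{HR} obtained the rate $N^{-1/2}$ up to logarithms for images of bounded variation. The faster rate $N^{-3/4}$, up to logarithms, holds for partitions into axis-parallel rectangles \cite{CG,Zhang}, which excludes curved edges. Recovery bounds for TV from compressive measurements \cite{NW} contain the norm of the noise, which does not tend to zero in our setting. For $C^2$ edges, the minimax exponent is classical \cite{KT}. It is attained up to logarithms in denoising by wedgelets and curvelets \cite{Wedgelets,Curvelets}, and curvelets cover a larger image class than ours. What is new here is that an overall convex TGV model attains this exponent, without a directional dictionary and from compressive data.

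The main analytical difficulty comes from the latent vector field of TGV. For TV denoising, the behavior near edges can be read from geometric problems solved by the level sets \cite{CDPP}. No such decomposition is available for TGV, where even boundedness of solutions is delicate \cite{Valkonen,BIM}. Moreover, the Jacobian of the latent field need not be a measure, by Ornstein's non-inequality \cite{Ornstein}. We smooth the field at a logarithmic cost and then subtract a gradient so that its normal component has one sign (Lemma \ref{lemm:barrier}). This allows a De Giorgi iteration across the edge.

Several ideas are borrowed. Estimating errors through Bregman distances follows \cite{BO}, and the use of a barrier at the edge is inspired by height estimates for capillary surfaces \cite{CF}. Our multiscale expansion is an anisotropic form of the Haar expansion used in \cite{NW}. The competition between length and white noise is studied in \cite{RW,OPW}. The proof of Theorem \ref{theo:lower} adapts the shift of the random environment used in \cite{DEHP}, with pairs of opposite deformations as in \cite{Valkonen}.

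\subsection{Paper Organization}

Section \ref{sect:prelim} collects notation and standard tools. Section \ref{sect:model} specifies the penalties, images, measurements, and model. Section \ref{sect:bound} proves the error bound and the rates, Section \ref{sect:lower} treats the unenhanced model, and Section \ref{sect:conclusion} concludes.

\section{Preliminaries}
\label{sect:prelim}

\subsection{Notations}

Let $\Omega\subset\R^2$ be the open unit disk. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\Omega)$ and of the data space, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the $L^1$ and $L^\infty$ norms. The area and the indicator function of a set $U$ are $|U|$ and $1_U$. The total mass of a vector or matrix valued measure on $\Omega$ is $\|\cdot\|_{\cM}$, taken with the Euclidean norm. We set
\[
\TV(x)\coloneqq\|Dx\|_{\cM},\quad \|x\|_{\BV}\coloneqq\|x\|_1+\TV(x),\quad \|w\|_{\BD}\coloneqq\|w\|_1+\|\mathsf{E}w\|_{\cM},
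\]
where $\mathsf{E}w\coloneqq(Dw+Dw^\top)/2$ for a vector field $w$.

Let $\psi\colon L^2\to[0,\infty]$ be a lower semicontinuous seminorm. For $p\in\partial\psi(0)$, we set
\[
\Delta_p(x)\coloneqq\psi(x)-\langle p,x\rangle\ge0.
\]
Then $p\in\partial\psi(x)$ if and only if $p\in\partial\psi(0)$ and $\Delta_p(x)=0$.

\subsection{Tools in Analysis and Probability}

\begin{fact}[Bounded variation {\cite[Chapter 3]{AFP}}]\label{fact:BV}\hfill
\begin{enumerate}
\item[a)] $\BV(\Omega)$ embeds in $L^2$, and extension by zero is bounded into $\BV(\R^2)$.
\item[b)] Let $x\in\BV(\Omega)$, and let $\phi$ be continuous and piecewise $C^1$ with $0\le\phi'\le1$. Then $\TV(\phi(x))=\int\phi'(t)\TV(1_{\{x>t\}})\,dt$. Moreover, $D\phi(x)=\vartheta Dx$ for a Borel function $0\le\vartheta\le1$ that equals $\phi'(x)$ Lebesgue a.e., where $\phi'\coloneqq0$ at the kinks.
\end{enumerate}
\end{fact}

\begin{fact}[Bounded deformation {\cite[Chapter II]{Temam}}]\label{fact:BD}
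$\BD(\Omega)$ embeds in $L^2(\Omega;\R^2)$, and extension by zero is bounded into $\BD(\R^2)$. For each $w\in\BD(\Omega)$, there is an affine $w_0$ with $\mathsf{E}w_0=0$ and $\|w-w_0\|_{\BD}\le C\|\mathsf{E}w\|_{\cM}$.
\end{fact}

\begin{fact}[Transportation inequality \cite{Talagrand}]\label{fact:T2}
If the law of a random vector $X$ has Kullback--Leibler divergence $H$ from the standard Gaussian law, then $X$ can be coupled with a standard Gaussian vector $X'$ so that $\Ex|X-X'|^2\le2H$.
\end{fact}

\section{GME-MI Model for Images With Smooth Edges}
\label{sect:model}

\subsection{Class of MI Penalties}

\begin{asmp}\label{asmp:G}
The function $G\colon L^2(\Omega;\R^2)\to[0,\infty]$ is a lower semicontinuous seminorm. Its null space $\mathcal N$ is a finite-dimensional space of polynomial fields, and $\min_{w_0\in\mathcal N}\|w-w_0\|_{\BD}\le C_GG(w)$ whenever $G(w)<\infty$.
\end{asmp}

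\begin{defn}
The seed function and the MI penalty associated with $G$ are
\[
\varphi(x,w)\coloneqq\|Dx-w\|_{\cM}+G(w),\qquad\psi(x)\coloneqq\inf_{w}\varphi(x,w).
\]
\end{defn}

Taking $w=0$ shows $\psi\le\TV$. Assumption \ref{asmp:G} is in force throughout.

\begin{exmp}[Instances of MI penalties]\hfill
\begin{enumerate}
\item[a)] (TV) Let $G(0)=0$ and $G=\infty$ elsewhere.
\item[b)] (TGV) Let $G(w)=\beta\|\mathsf{E}w\|_{\cM}$ with $\beta>0$. Assumption \ref{asmp:G} follows from Fact \ref{fact:BD}. The weight $\alpha\in(0,1)$ of \cite{Kuroda} corresponds to $\beta=(1-\alpha)/\alpha$.
\item[c)] (Variants) Let $G(w)=\beta\|Dw\|_{\cM}$, either for all fields or only for gradient fields, with $G=\infty$ otherwise. These choices give non-symmetric TGV and the infimal convolution of first- and second-order TV. Assumption \ref{asmp:G} follows from the Poincar\'e inequality.
\end{enumerate}
\end{exmp}

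\subsection{Class of Images}

\begin{defn}
Fix $\rho\in(0,1/100]$ and $\mu\in(0,1]$. The class $\mathcal F$ consists of the functions $f=f_0+f_1$ with the following properties.
\begin{enumerate}
\item[i)] The edge set $\Gamma=\bigcup_i\Gamma_i\subset\Omega$ is a nonempty union of disjoint simple closed $C^2$ curves. Every point at distance less than $4\rho$ from $\Gamma\cup\partial\Omega$ has a unique nearest point in this set.
\item[ii)] The function $f_0$ is constant on each component of $\R^2\setminus\Gamma$, and $|f_0|\le1$. Its values $f_i^-<f_i^+$ on the two sides of $\Gamma_i$ satisfy $f_i^+-f_i^-\ge\mu$.
\item[iii)] The background $f_1$ is a polynomial with $\nabla f_1\in\mathcal N$ and $|f_1|\le1$ on $\Omega$.
\end{enumerate}
\end{defn}

The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They depend only on $\rho,\mu,C_G,\mathcal N$, and on $\theta,\sigma,\kappa$ introduced below. By (i), the number, lengths, and curvatures of the curves are at most $C$, and each length is at least $c$.

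Let $T_a\coloneqq\{\dist(\cdot,\Gamma)<a\}$. On $T_{4\rho}$, let $r$ be the signed distance to $\Gamma$, positive on the side of $f_i^+$, and set $\nu\coloneqq\nabla r$ and $\tau\coloneqq\nu^\perp$. Together with arc length $s$ on $\Gamma_i$, the function $r$ gives $C^1$ coordinates around $\Gamma_i$. On $T_{2\rho}$, the differentials of the coordinate map and of its inverse are bounded by $C$.

Since $\psi(x+f_1)=\psi(x)$, all models below are equivariant under addition of $f_1$. \emph{We therefore assume $f_1=0$ in all lemmas and proofs.}

\begin{lemm}\label{lemm:latent}
Whenever $\varphi(x,w)<\infty$, we have
\[
c\|w\|_{\BD}\le\varphi(x,w)-\TV(f)+C\|x-f\|_1.
\]
Consequently, $\psi(f)=\TV(f)$, and $\psi$ is a lower semicontinuous seminorm on $L^2$ with domain $\BV(\Omega)$. For $x\in\BV(\Omega)$, the infimum defining $\psi(x)$ is attained at some $w_x$.
\end{lemm}

\begin{proof}
Choose $w_0$ as in Assumption \ref{asmp:G}. Fix a nonzero smooth function $0\le\chi_0\le1$ with compact support in $\{1-\rho<|z|<1\}$. For $a_1,a_2\in(0,\rho)$, let
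\[
\Theta\coloneqq(1-|r|/a_1)_+\,\nu-a_2\chi_0w_0/\|w_0\|_\infty,
\]
omitting the second term if $w_0=0$. The two terms have disjoint supports, so $|\Theta|\le1$ and $\int\Theta\cdot Df=\TV(f)$. Hence
\[
\|Dx-w\|_{\cM}\ge\TV(f)-\langle\dv\Theta,x-f\rangle-\langle\Theta,w\rangle.
\]
Equivalence of norms on $\mathcal N$ and the bound $\|w-w_0\|\le CG(w)$ give
\[
-\langle\Theta,w\rangle\ge(ca_2-Ca_1)\|w_0\|_\infty-C(\sqrt{a_1}+a_2)G(w).
\]
Fix $a_2$ small and then $a_1$ small. Since $\|\dv\Theta\|_\infty\le C$, adding $G(w)$ proves the inequality. It shows that minimizing fields are bounded in $L^2$. The remaining claims follow because $\varphi$ is a weakly lower semicontinuous seminorm in $(x,w)$.
\end{proof}

\subsection{Class of Measurements}

We observe $y=Af+n$, where $A$ is a bounded operator from $L^2$ to a Hilbert space. For $g\in\BV(\Omega)$ and $\delta\in[0,1]$, define
\begin{align*}
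\cS(g)&\coloneqq\|g\|_1+|Dg|(\Omega\setminus T_\rho)+|\tau\cdot Dg|(T_\rho),\\
\cG(g)&\coloneqq\bigl(\cS(g)\|g\|_{\BV}\bigr)^{1/2}+\delta\|g\|_{\BV}\le2\|g\|_{\BV}.
\end{align*}
Near the edges, $\cS$ counts only tangential variation. It is therefore small when $g$ describes a slight smooth displacement of an edge.

\begin{asmp}\label{asmp:A}
There is an orthogonal projection $\Pi$ on $L^2$ such that, for all $g,g'\in\BV(\Omega)$,
\begin{enumerate}
\item[i)] $\|g-\Pi g\|_1\le\delta^{4/3}\|g\|_{\BV}$,
\item[ii)] $|\langle Ag,Ag'\rangle-\langle\Pi g,\Pi g'\rangle|\le\delta\,\cG(g)\cG(g')$,
\item[iii)] $|\langle n,Ag\rangle|\le\delta\,\cG(g)$.
\end{enumerate}
\end{asmp}

\begin{exmp}[Observation models]\label{exmp:obs}
In both models, $L\coloneqq\log(1/\eps)$.
\begin{enumerate}
\item[a)] (Compressive measurements) Let $\eps\coloneqq d^{-1/2}$ and $d^{-2}\le h\le d^{-2/3}$. Let $Q$ range over the squares of a grid of mesh $h$ that lie in $\Omega$, and set
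\[
(Ax)_j\coloneqq\frac1{\sqrt d}\sum_Qa_{jQ}\,\langle x,h^{-1}1_Q\rangle\qquad(j=1,\dots,d).
\]
The $a_{jQ}$ are i.i.d.\ standard Gaussian variables or uniform signs. The $n_j$ are i.i.d.\ centered Gaussian variables with variance $\sigma^2/d$, independent of $A$, where $\sigma>0$ is fixed. Thus there are far more pixels than measurements, and $\|n\|$ is close to $\sigma$.
\item[b)] (Denoising) Let $\dot W$ be white noise on $\R^2$. Let $\kappa$ be a smooth probability density supported in the unit disk, and set $\kappa_h\coloneqq h^{-2}\kappa(\cdot/h)$ with $h\coloneqq\eps^{4/3}$. We observe $f+\eps\dot W$, which is not a function, and apply the models with $A=\mathrm{Id}$ to the filtered data $y\coloneqq\kappa_h*(f+\eps\dot W)$ on $\Omega$. With $\xi\coloneqq\eps\kappa_h*\dot W$, we have
\begin{equation}\label{eq:filter}
\|y-(f+\xi)\|^2=\|\kappa_h*f-f\|^2\le C\eps^{4/3}.
\end{equation}
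\end{enumerate}
For each $f\in\mathcal F$ and $\eps\le c$, Assumption \ref{asmp:A} holds with probability at least $1-C\eps^{10}$. One can take $\delta=C\eps L^{5/2}$ in (a), and $\delta=C\eps L^{3/2}$ with $n=\xi$ in (b); see \ref{app:validity}.
\end{exmp}

\subsection{GME-MI Model and Its Convexity}

\begin{defn}
Fix $\theta\in(0,1)$. For $\lambda>0$ and $\gamma\coloneqq\lambda/\theta$, the GME-MI model is
\begin{equation}\label{eq:model}
\begin{aligned}
&\minimize_{x\in L^2}\ J(x)\coloneqq\frac12\|y-Ax\|^2+\lambda\Psi(x),\\
&\Psi(x)\coloneqq\psi(x)-\inf_{v\in L^2}\Bigl[\psi(v)+\frac1{2\gamma}\|A(x-v)\|^2\Bigr].
\end{aligned}
\end{equation}
\end{defn}

We have $0\le\Psi\le\psi$. As in \cite[Theorem 1]{Kuroda}, $J$ is convex and lower semicontinuous, because up to a continuous affine function it equals
\[
\frac{1-\theta}2\|Ax\|^2+\lambda\psi(x)+\sup_v\Bigl[\theta\langle Ax,Av\rangle-\frac\theta2\|Av\|^2-\lambda\psi(v)\Bigr].
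\]

\begin{rmrk}[Relation to the finite-dimensional model]
Model \eqref{eq:model} is the construction of \cite{Kuroda} with $B=\sqrt{\theta/\lambda}\,A$ and with the envelope taken over images. For one-dimensional signals, this agrees with the GME-TGV penalty used in the experiments of \cite{Kuroda}. In two dimensions, it differs from taking the envelope over arbitrary vector fields in place of gradients.
\end{rmrk}

\section{Error Bound for GME-MI Model}
\label{sect:bound}

The inner problem in \eqref{eq:model} at $x=f$ supplies an element $p\in\partial\psi(0)$. We will see that the bias of the model is governed by $\Delta_p(f)$, and that $\Delta_p(f)$ is very small although the inner solution has lost contrast.

\subsection{Technical Lemmas}

For $x\in\BV(\Omega)$, write $u\coloneqq x-f=\int_\R u_t\,dt$ with $u_t\coloneqq1_{\{x>t\}}-1_{\{f>t\}}$. Let $I\coloneqq[-1,1]$. For a constant $\Lambda$ fixed in the next proof, define
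\begin{align*}
\cD_t&\coloneqq\TV(1_{\{x>t\}})-\TV(1_{\{f>t\}})+\Lambda\|u_t\|_1,\\
\cE(x)&\coloneqq\int_\R\cD_t\,dt=\TV(x)-\TV(f)+\Lambda\|u\|_1.
\end{align*}

\begin{lemm}\label{lemm:levels}
For a.e.\ $t$, we have $\cD_t\ge\|u_t\|_1$ and
\begin{gather*}
\|u_t\|_{\BV}\le C(\cD_t+1_I(t)),\qquad\cS(u_t)\le C(\cD_t+1_I(t)\cD_t^{1/2}),\\
\cG(u_t)\le C\bigl(\cD_t+1_I(t)(\cD_t^{1/4}+\delta)\bigr).
\end{gather*}
Hence $\|u\|_{\BV}\le C(1+\cE(x))$ and $\cG(u)\le C(\cE(x)+\cE(x)^{1/4}+\delta)$.
\end{lemm}

\begin{proof}
Let $\Theta_t$ equal $(1-|r|/\rho)_+\nu$ near the curves that bound $\{f>t\}$, and zero elsewhere. Fix $\Lambda\le C$ with $\Lambda\ge1+\|\dv\Theta_t\|_\infty$ for all $t$. Write $D1_{\{x>t\}}=\nu_t|D1_{\{x>t\}}|$. Integration by parts gives
\[
\int(1-\Theta_t\cdot\nu_t)\,d|D1_{\{x>t\}}|+\|u_t\|_1\le\cD_t.
\]
Also, $\TV(1_{\{x>t\}})\le\cD_t+\TV(1_{\{f>t\}})$ and $\TV(1_{\{f>t\}})\le C1_I(t)$, which bounds $\|u_t\|_{\BV}$. Outside $T_\rho$, we have $\Theta_t=0$ and $Du_t=D1_{\{x>t\}}$. Inside $T_\rho$, we have $\tau\cdot D1_{\{f>t\}}=0$ and
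\[
|\tau\cdot\nu_t|^2\le2(1-|\nu\cdot\nu_t|)\le2(1-\Theta_t\cdot\nu_t).
\]
The Cauchy--Schwarz inequality now bounds $\cS(u_t)$, and hence $\cG(u_t)$. The last claim follows by integrating the bounds on the norms $\cS$ and $\|\cdot\|_{\BV}$ over $t$.
\end{proof}

\begin{lemm}\label{lemm:coercive}
Under Assumption \ref{asmp:A} with $\delta\le c$, every $x\in\BV(\Omega)$ satisfies
\[
c\bigl(\cE(x)+\|w_x\|_{\BD}+\|u\|\bigr)\le\psi(x)-\psi(f)+C\bigl(\|Au\|+\delta^{2/3}\bigr).
\]
\end{lemm}

\begin{proof}
Write $\cE=\cE(x)$. Lemma \ref{lemm:latent} and $\TV(x)\le\psi(x)+\|w_x\|_1$ give
\begin{equation}\label{eq:coer0}
c(\cE+\|w_x\|_{\BD})\le\psi(x)-\psi(f)+C\|u\|_1.
\end{equation}
Assumption \ref{asmp:A}(ii) implies $\|\Pi u\|\le\|Au\|+\sqrt\delta\,\cG(u)$. With Assumption \ref{asmp:A}(i) and Lemma \ref{lemm:levels}, this yields
\[
\|u\|_1+\|\Pi u\|\le C\bigl(\|Au\|+\sqrt\delta\,(\cE+\cE^{1/4})+\delta^{4/3}\bigr).
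\]
For any $a>0$, we have $\sqrt\delta\,\cE^{1/4}\le a\cE+a^{-1/3}\delta^{2/3}$. For small $a$ and $\delta$, the terms in $\cE$ can be absorbed in \eqref{eq:coer0}. This proves the claim with $\|\Pi u\|$ in place of $\|u\|$.

It remains to bound $\|u-\Pi u\|$. Put $u'\coloneqq\int_Iu_t\,dt$, so that $|u'|\le2$. By Lemma \ref{lemm:levels}, $\|u-u'\|\le C\|u-u'\|_{\BV}\le C\cE$ and
\[
\|u'-\Pi u'\|^2=\langle u'-\Pi u',u'\rangle\le C\delta^{4/3}(1+\cE).
\]
Hence $\|u-\Pi u\|\le C(\cE+\delta^{2/3})$.
\end{proof}

The next lemma replaces the coarea formula, which $\psi$ does not satisfy in general.

\begin{lemm}\label{lemm:split}
Let $p\in\partial\psi(0)$ and $x,g\in\BV(\Omega)$. Suppose $Dg=\vartheta Dx+F$, where $0\le\vartheta\le1$ is Borel and $F\in L^1(\Omega;\R^2)$. Then
\[
\TV(g)-\langle p,g\rangle\le\Delta_p(x)+2\|\vartheta w_x\|_1+2\|F\|_1.
\]
\end{lemm}

\begin{proof}
Put $w=w_x$ and $F'\coloneqq\vartheta w+F$. Then $Dg=\vartheta(Dx-w)+F'$ and $D(x-g)-w=(1-\vartheta)(Dx-w)-F'$. Therefore
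\[
\TV(g)+\langle p,x-g\rangle\le\TV(g)+\varphi(x-g,w)\le\psi(x)+2\|F'\|_1.\qedhere
\]
\end{proof}

At an edge, the error $\|\vartheta w_x\|_1$ is too large for our purpose. The following decomposition removes most of it.

\begin{lemm}\label{lemm:barrier}
Let $w\in\BD(\Omega)$ and $t\in(0,1)$, and let $T$ be a component of $T_\rho$. There are a smooth field $\tilde w$ on $\R^2$ and a function $b\in C^1(\overline T)$ such that $\|w-\tilde w\|_1\le C\sqrt t\,\|w\|_{\BD}$ and, on $T$,
\begin{gather*}
\nabla b-\tilde w=m\nu+m'\tau,\qquad m\ge0,\\
\|b\|_\infty+\|m'\|_\infty+\|m\|_1+\|\nabla b\|_1\le C(1+\log(1/t))\|w\|_{\BD}.
\end{gather*}
\end{lemm}

\begin{proof}
Extend $w$ by zero, and let $w^t$ be its heat evolution on $\R^2$. The Laplacian of $w$ equals $2\dv\mathsf{E}w-\nabla\operatorname{tr}\mathsf{E}w$. Hence
\[
\|\partial_tw^t\|_1\le Ct^{-1/2}\|w\|_{\BD},\qquad\|\partial_t\nabla w^t\|_1\le Ct^{-1}\|w\|_{\BD}.
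\]
Let $\tilde w\coloneqq w^t$. Integrating the first bound over $(0,t)$ controls $\|w-\tilde w\|_1$. Integrating the second over $(t,1)$ and using $\|\nabla w^1\|_1\le C\|w\|_1$ gives
\[
K\coloneqq\|\tilde w\|_{W^{1,1}(\R^2)}\le C(1+\log(1/t))\|w\|_{\BD}.
\]

In the coordinates $(s,r)$, write $\tilde w\cdot dz=a_1\,ds+a_2\,dr$. A bar denotes the mean over the periodic variable $s$. The function $a_3\coloneqq\partial_sa_2-\partial_ra_1$ is the curl of $\tilde w$ times a bounded factor, so $\iint|a_3|\le CK$. Integration along normals gives $\sup_r\int|a_1|\,ds\le CK$.

Let $b_1$ solve $\partial_sb_1=a_1-\bar a_1$ with $\bar b_1=0$. Then $|b_1|+|\bar a_1|\le CK$. The function $a_4\coloneqq a_2-\partial_rb_1$ satisfies $\bar a_4=\bar a_2$ and $\partial_sa_4=a_3-\bar a_3$. Thus $H(r)\coloneqq\max_s|a_4(s,r)|$ satisfies $\int H\,dr\le CK$. Set $b\coloneqq b_1+\int_0^rH$. Then
\[
db-\tilde w\cdot dz=(H-a_4)\,dr-\bar a_1\,ds.
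\]
Since $0\le H-a_4\le2H$, all claims follow.
\end{proof}

\subsection{Analysis of Inner Problem}

In this subsection, Assumption \ref{asmp:A} holds and $\lambda>0$ satisfies $\sqrt\delta\le\lambda\le c$. We put
\[
\omega\coloneqq\delta^{4/3}\lambda^{-1/3}+\exp(-c_0/\lambda),
\]
where the constant $c_0>0$ is small enough for Lemmas \ref{lemm:interior} and \ref{lemm:edge}.

By Lemma \ref{lemm:coercive}, the function $\psi+\|A(\cdot-f)\|^2/(2\gamma)$ is coercive on $L^2$. Let $v$ be a minimizer, and set
\[
e\coloneqq v-f,\qquad w\coloneqq w_v,\qquad p\coloneqq-A^*Ae/\gamma\in\partial\psi(v).
\]
Comparison with $f$ gives $\psi(v)-\psi(f)\le-\|Ae\|^2/(2\gamma)$. Since $\delta^{2/3}\le\gamma$, Lemmas \ref{lemm:coercive} and \ref{lemm:levels} yield
\begin{equation}\label{eq:inner}
\|Ae\|+\|e\|+\|w\|_{\BD}\le C\gamma,\qquad\|e\|_{\BV}\le C.
\end{equation}
By Assumption \ref{asmp:A}(i) and (ii), every bounded $g\in\BV(\Omega)$ therefore satisfies
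\begin{equation}\label{eq:p}
|\gamma\langle p,g\rangle+\langle e,g\rangle|\le C\bigl(\delta\,\cG(g)+\delta^{4/3}\|g\|_\infty\bigr).
\end{equation}

\begin{lemm}\label{lemm:interior}
The set $\mathcal B\coloneqq\{|v|>2\}\cup(\{|e|>\mu/16\}\setminus T_{\rho/2})$ satisfies $|\mathcal B|+\int_{\mathcal B}|e|\le C\omega$.
\end{lemm}

\begin{proof}
For an integer $N$ and $0\le j\le N$, set
\[
a\coloneqq\frac{\mu}{32N},\qquad k_j\coloneqq\frac\mu{32}+ja,\qquad r_j\coloneqq\frac\rho4\Bigl(1+\frac jN\Bigr),
\]
and $U_j\coloneqq\{e>k_j,\ \dist(\cdot,\Gamma)>r_j\}$. By \eqref{eq:inner}, $|U_j|\le C\gamma^2$. For $j<N$, let $\zeta_j$ increase linearly from $0$ to $1$ as the distance to $\Gamma$ goes from $r_j$ to $r_{j+1}$, and put $g\coloneqq\zeta_j\min\{(e-k_j)_+,a\}$.

We have $De=Dv$ away from $\Gamma$, $a|\nabla\zeta_j|\le C$, and $\Delta_p(v)=0$. Fact \ref{fact:BV}(b) and Lemma \ref{lemm:split} give
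\[
\TV(g)-\langle p,g\rangle\le2\int_{U_j}|w|+C|U_j|\le C\gamma|U_j|^{1/2}.
\]
Since $eg\ge\mu g/32\ge\gamma g$, inequality \eqref{eq:p} gives
\[
\langle p,g\rangle\le-\|g\|_1+C\bigl(\delta\|g\|_{\BV}+\delta^{4/3}a\bigr)/\gamma.
\]
The ratio $\delta/\gamma\le\lambda$ is small, and $a|U_{j+1}|^{1/2}\le\|g\|\le C\|g\|_{\BV}$. Thus
\[
|U_{j+1}|^{1/2}\le CN\gamma|U_j|^{1/2}+C\delta^{4/3}/\gamma.
\]
Choose $N$ of order $1/\gamma$ with $CN\gamma\le1/2$. Then $|U_N|^{1/2}\le C(\exp(-c/\gamma)+\delta^{4/3}/\gamma)$.

The same iteration applies with $U_j=\{v-1>k_j\}$ and $g=\min\{(v-1-k_j)_+,a\}$, because $e\ge v-1$. Both iterations also apply after reversing all signs. Hence $|\mathcal B|^{1/2}\le C(\exp(-c/\gamma)+\delta^{4/3}/\gamma)$. The claim follows from $\delta^{2/3}\le\gamma$ and $\int_{\mathcal B}|e|\le C\gamma|\mathcal B|^{1/2}$.
\end{proof}

The following lemma is the central step.

\begin{lemm}\label{lemm:edge}
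$\lambda\Delta_p(f)\le C\omega$.
\end{lemm}

\begin{proof}
Let $\chi_i$ be the indicator of the component of $\Omega\setminus\Gamma_i$ on the side of $f_i^+$. Put $\Delta_i\coloneqq\TV(\chi_i)-\langle p,\chi_i\rangle\ge0$. Up to a constant, $f=\sum_i(f_i^+-f_i^-)\chi_i$, and $\langle p,1\rangle=0$. Hence $\Delta_p(f)=\sum_i(f_i^+-f_i^-)\Delta_i$, and it suffices to show $\gamma\Delta_i\le C\omega$ for a fixed $i$.

Let $T$ be the component of $T_\rho$ around $\Gamma_i$, and let $K\in(0,\mu/16]$ be a constant to be chosen. By \eqref{eq:inner}, we can apply Lemma \ref{lemm:barrier} with $t=\exp(-cK/\gamma)$ so that the four norms in its conclusion are at most $K$. Moreover, $\|w-\tilde w\|_1\le C\omega$ if $c_0$ is small in terms of $K$. On $T$, put $q\coloneqq v-b$. Then
\[
Dv-\tilde w=Dq+m\nu+m'\tau.
\]

For $k\in[\mu/8,\mu/4]$, let $\phi_k$ be the projection of $\R$ onto $[f_i^-+k,f_i^+-k]$. This interval has length $a_k\ge\mu/2$. On $T$, define
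\[
g_k\coloneqq\phi_k(q)-\phi_k(f),\qquad Y_k\coloneqq\int_T|g_k|,\qquad V_k\coloneqq\{f_i^-+k<q<f_i^+-k\}.
\]
We have $|g_k|\le2$. Wherever $g_k\ne0$, the function $e$ has the sign of $g_k$, and $|e|>k-K\ge\mu/16$. Fix a smooth cutoff $\zeta=\zeta(r)\in[0,1]$ that has compact support in $T$ and equals $1$ for $|r|\le\rho/2$. Lemma \ref{lemm:interior} gives
\begin{equation}\label{eq:sign}
\langle e,\zeta g_k\rangle\ge\frac\mu{16}\|\zeta g_k\|_1\ge\frac\mu{16}Y_k-C\omega.
\end{equation}

We now remove the middle levels of $q$ from $v$. The function $\tilde x\coloneqq a_k\chi_i+\zeta g_k$ satisfies
\[
D\tilde x=\zeta D\phi_k(q)+g_k\nabla\zeta,\qquad D\phi_k(q)=\vartheta Dq,
\]
where $0\le\vartheta\le1$ and $\vartheta=1_{V_k}$ Lebesgue a.e. It follows that
\[
D(v-\tilde x)-\tilde w=(1-\zeta\vartheta)(Dv-\tilde w)+\zeta1_{V_k}(m\nu+m'\tau)-g_k\nabla\zeta.
\]
Introduce the measure $\varsigma\coloneqq D\phi_k(q)+1_{V_k}m\nu$ and its excess
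\[
X\coloneqq\int\zeta\,d(|\varsigma|-\nu\cdot\varsigma)\ge0.
\]
Note that $\vartheta(Dv-\tilde w)=\varsigma+1_{V_k}m'\tau$. Using $p\in\partial\psi(v)$, and then $m\ge0$ and $|m'|\le K$, we obtain
\begin{align*}
\langle p,\tilde x\rangle&\ge\varphi(v,w)-\varphi(v-\tilde x,w)\\
&\ge\int\zeta\,d|\varsigma|-\int_{V_k}\zeta m-2K|V_k|-CY_k-C\omega\\
&=X+\int\zeta\nu\cdot D\phi_k(q)-2K|V_k|-CY_k-C\omega.
\end{align*}
The last integral equals $a_k\TV(\chi_i)-\int g_k\dv(\zeta\nu)$. Therefore
\begin{equation}\label{eq:edge}
a_k\Delta_i+X\le\langle p,\zeta g_k\rangle+2K|V_k|+CY_k+C\omega.
\end{equation}

By \eqref{eq:inner} and Lemma \ref{lemm:barrier}, $\|\zeta g_k\|_{\BV}+|\varsigma|(T)\le C$. Also, $\tau\cdot D(\zeta g_k)=\zeta\tau\cdot\varsigma$. As in Lemma \ref{lemm:levels}, this measure has mass at most $(2X|\varsigma|(T))^{1/2}$. Hence
\[
\cG(\zeta g_k)\le C(Y_k^{1/2}+X^{1/4}+\delta).
\]
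Multiply \eqref{eq:edge} by $\gamma$ and insert \eqref{eq:p} and \eqref{eq:sign}. For small $\gamma$, this gives
\[
\gamma a_k\Delta_i+\gamma X+cY_k\le C\delta(Y_k^{1/2}+X^{1/4})+2K\gamma|V_k|+C\omega.
\]
By Young's inequality, the terms in $X$ and $Y_k$ on the right can be absorbed at the cost $C(\delta^{4/3}\gamma^{-1/3}+\delta^2)\le C\omega$. If $k-\gamma\ge\mu/8$, then $|g_{k-\gamma}|\ge\gamma$ on $V_k$, so $\gamma|V_k|\le Y_{k-\gamma}$. We arrive at
\[
\gamma\Delta_i+Y_k\le CKY_{k-\gamma}+C\omega,
\]
with $C$ independent of $K$. Fix $K$ so that $CK\le1/2$. Starting from $Y_{\mu/8}\le C$, we can iterate $\lfloor\mu/(8\gamma)\rfloor$ times. This yields $\gamma\Delta_i\le C\omega$.
\end{proof}

\subsection{Error Bound and Its Optimality}

\begin{theo}\label{theo:main}
Let $f\in\mathcal F$ and $y=Af+n$. Suppose that Assumptions \ref{asmp:G} and \ref{asmp:A} hold, and that $\lambda>0$ satisfies $\sqrt\delta\le\lambda\le c$. Then the model \eqref{eq:model} has a minimizer, and every minimizer $\hat x$ satisfies
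\[
\|\hat x-f\|^2\le C\bigl(\delta^{4/3}\lambda^{-1/3}+\exp(-c/\lambda)\bigr).
\]
\end{theo}

\begin{proof}
We prove $\|x-f\|^2\le C\omega$ for every $x$ with $J(x)\le J(f)$. Since $J$ is convex and lower semicontinuous, this also proves existence. Write $u=x-f$.

Using $v$ as a competitor in the envelope at $x$, we obtain
\[
\Psi(x)-\Psi(f)\ge\Delta_p(x)-\Delta_p(f)-\frac1{2\gamma}\|Au\|^2.
\]
Thus $J(x)\le J(f)$ implies
\[
\frac{1-\theta}2\|Au\|^2+\lambda\Delta_p(x)\le\langle n,Au\rangle+\lambda\Delta_p(f).
\]
Put $Z\coloneqq\|Au\|^2+\lambda\Delta_p(x)+\omega$. By Lemma \ref{lemm:edge},
\begin{equation}\label{eq:basic}
cZ\le\langle n,Au\rangle+C\omega.
\end{equation}

First, we derive a rough bound. By \eqref{eq:inner}, $\psi(x)-\psi(f)\le\Delta_p(x)+\langle p,u\rangle\le\Delta_p(x)+C\|Au\|$. Lemma \ref{lemm:coercive} gives
\[
\cE(x)+\|w_x\|_{\BD}+\|u\|\le C(Z/\lambda+\sqrt Z).
\]
Assumption \ref{asmp:A}(iii) and Lemma \ref{lemm:levels} give $\langle n,Au\rangle\le C\delta(1+\cE(x))$. Since $\delta\le\lambda^2$, inequality \eqref{eq:basic} yields $Z\le C(\omega+\delta)\le C\lambda^2$. Hence
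\begin{equation}\label{eq:rough}
\cE(x)+\|w_x\|_{\BD}+\|u\|\le C\sqrt Z\le C.
\end{equation}

Next, we improve the control of $\cD_t$ for levels away from the values of $f$. Let $\mathcal V$ consist of $\pm1$ and the values of $f$. Let $\phi$ be a primitive of $1_I\dist(\cdot,\mathcal V)$, and set
\[
g\coloneqq\phi(x)-\phi(f),\qquad\mathcal Q\coloneqq\int\phi'(t)\cD_t\,dt\le\cE(x).
\]
We have $\phi'(x)\le\min\{|u|,1\}$ and $|g|\le\min\{u^2,2\}$. By Fact \ref{fact:BV}(b), Lemma \ref{lemm:split}, and $\langle p,\phi(f)\rangle\le\TV(\phi(f))$,
\begin{align*}
\mathcal Q&=\TV(\phi(x))-\TV(\phi(f))+\Lambda\|g\|_1\\
&\le\Delta_p(x)+2\|u\|\|w_x\|+\langle p,g\rangle+\Lambda\|u\|^2.
\end{align*}
Since $|e|\le3$ outside $\mathcal B$, Lemma \ref{lemm:interior} gives $|\langle e,g\rangle|\le3\|u\|^2+C\omega$. Since $g=\int\phi'(t)u_t\,dt$, Lemma \ref{lemm:levels} gives $\|g\|_{\BV}\le C$ and $\cS(g)\le C\mathcal Q^{1/2}$. Inserting these bounds into \eqref{eq:p} and using \eqref{eq:rough}, we find
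\[
\lambda\mathcal Q\le CZ+C\delta\mathcal Q^{1/4}.
\]
Young's inequality and $\delta^{4/3}\lambda^{-1/3}\le Z$ yield $\lambda\mathcal Q\le CZ$.

Finally, we estimate the noise level by level. The set $\mathcal V$ has at most $C$ points, so $\int_I\phi'(t)^{-1/3}dt\le C$. H\"older's inequality gives $\int_I\cD_t^{1/4}dt\le C\mathcal Q^{1/4}$. By Assumption \ref{asmp:A}(iii) and Lemma \ref{lemm:levels},
\[
\langle n,Au\rangle=\int\langle n,Au_t\rangle\,dt\le C\delta\bigl(\cE(x)+\mathcal Q^{1/4}+\delta\bigr)\le C\delta\bigl(\sqrt Z+(Z/\lambda)^{1/4}\bigr).
\]
With \eqref{eq:basic} and Young's inequality, this gives $Z\le C\omega$. The claim follows from \eqref{eq:rough}.
\end{proof}

\begin{rmrk}[Size of the bias]
For $A=\mathrm{Id}$ and $n=0$, we may take $\delta=0$, so $\|\hat x-f\|\le C\exp(-c/\lambda)$. By contrast, the unenhanced solution $x$ satisfies $\lambda\psi(x)=\langle f-x,x\rangle\le\|f\|\|x-f\|$. Lemma \ref{lemm:latent} gives $\psi(x)\ge c-C\|x-f\|$, and thus $\|x-f\|\ge c\lambda$ for $\lambda\le1$.
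\end{rmrk}

\begin{theo}\label{theo:rates}
Suppose that Assumption \ref{asmp:G} holds. Let $\lambda=c_1/\log(1/\eps)$ for a sufficiently small constant $c_1>0$, and let $\eps\le c$.
\begin{enumerate}
\item[a)] In Example \ref{exmp:obs}(a), for each $f\in\mathcal F$, with probability at least $1-Cd^{-5}$, the model \eqref{eq:model} has a minimizer and all minimizers satisfy
\[
\|\hat x-f\|^2\le Cd^{-2/3}(\log d)^{11/3}.
\]
\item[b)] In Example \ref{exmp:obs}(b), $\sup_{f\in\mathcal F}\Ex\|\hat x-f\|^2\le C\eps^{4/3}(\log(1/\eps))^{7/3}$.
\item[c)] In both models, every estimator has squared error at least $c\eps^{4/3}$ with probability at least $c$ for some $f\in\mathcal F$. In Example \ref{exmp:obs}(a), this lower bound is $cd^{-2/3}$.
\end{enumerate}
\end{theo}

\begin{proof}
For small $c_1$, the exponential term in Theorem \ref{theo:main} is at most $\eps^2$. Part (a) follows by inserting $\delta=C\eps L^{5/2}$.

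In (b), $J$ is $(1-\theta)$-strongly convex, so $\hat x$ is a $(1-\theta)^{-1}$-Lipschitz function of $y$. By \eqref{eq:filter}, we may replace $y$ with $f+\xi$. We then apply Theorem \ref{theo:main} with $\delta=C\eps L^{3/2}$. On the exceptional event, $J(\hat x)\le J(f)$ and $\Psi\ge0$ give $\|\hat x-f\|\le C(1+\|\xi\|)$. Since $\xi$ has pointwise variance $C\eps^{-2/3}$, the Cauchy--Schwarz inequality shows that this event contributes $O(\eps^4)$.

Part (c) is the standard argument of \cite{KT}, recalled in \ref{app:minimax}.
\end{proof}

\section{Comparison With Unenhanced Model}
\label{sect:lower}

In denoising, the rate in Theorem \ref{theo:rates}(b) cannot be reached by tuning the regularization parameter of the original MI penalty.

\begin{theo}\label{theo:lower}
Suppose that Assumption \ref{asmp:G} holds. In Example \ref{exmp:obs}(b), let $\hat x$ minimize $\frac12\|y-x\|^2+\lambda\psi(x)$. If $\eps\le c$, then $\Ex\|\hat x-f\|^2\ge c\eps^{8/7}$ for every $f\in\mathcal F$ and every deterministic $\lambda>0$.
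\end{theo}

\begin{proof}
The solution is nonexpansive in $y$, so by \eqref{eq:filter} we may assume $y=f+\xi$. Put $u\coloneqq\hat x-f$. Suppose that $\Ex\|u\|^2\le R^2$, where $R\coloneqq c_*\eps^{4/7}$ and $c_*\in(0,1)$. The constants below do not depend on $c_*$, and $\eps$ is small in terms of $c_*$. We derive a contradiction using
\[
\Phi(y)\coloneqq\max_x\Bigl[\langle y,x\rangle-\frac12\|x\|^2-\lambda\psi(x)\Bigr].
\]
This function is convex, and its gradient is the $1$-Lipschitz solution map.

\emph{Step 1: A bound on $\lambda$.}
We have $p\coloneqq(\xi-u)/\lambda\in\partial\psi(\hat x)$, and hence $\lambda\psi(\hat x)=\langle\xi-u,f+u\rangle$. Thus $P\coloneqq\Ex\psi(\hat x)$ satisfies $\lambda P\le\Ex\langle\xi,u\rangle+CR$. Lemma \ref{lemm:latent} gives $P\ge c$ and $\Ex(\|u\|_{\BV}+\|w_{\hat x}\|_{\BD})\le CP$.

The Cauchy--Schwarz inequality gives $\Ex\langle\xi,u\rangle\le CR\eps^{-1/3}$. Assumption \ref{asmp:A}(iii) gives $\Ex\langle\xi,u\rangle\le C\delta P$ with $\delta=C\eps L^{3/2}$; the exceptional event is negligible because $\|\hat x\|\le\|y\|$. Since $\delta\eps^{-1/3}\le R$, we obtain
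\begin{equation}\label{eq:step1}
\lambda\le CR,\qquad\lambda^2P\le C\lambda R+C\delta\lambda P\le CR^2.
\end{equation}

\emph{Step 2: Sharpening the solution.}
Let $\phi_i$ be the continuous function that rises from $f_i^-$ to $f_i^+$ with slope $2$ on the middle half of $[f_i^-,f_i^+]$ and is constant elsewhere. Let $\zeta_i\in[0,1]$ equal $1$ near $\Gamma_i$ and vanish at distance $\ge\lambda$ from it, with $|\nabla\zeta_i|\le2/\lambda$. Put
\[
\tilde x\coloneqq f+\sum_i\zeta_i(\phi_i(\hat x)-f),\qquad U\coloneqq\{|u|\ge\mu/4\}.
\]
Near $\Gamma_i$, we have $|\phi_i(\hat x)-f|\le2\cdot1_U$. In particular, $|\tilde x-f|\le2\cdot1_U$, where $\Ex|U|\le CR^2$. Lemma \ref{lemm:split}, applied to $g=\tilde x/2$, gives
\[
\tilde\Delta\coloneqq\TV(\tilde x)-\langle p,\tilde x\rangle\le C\int_{T_\lambda}|w_{\hat x}|+C|U|/\lambda.
\]

Every $w\in\BD(\Omega)$ satisfies $\int_{T_\lambda}|w|\le C\lambda\|w\|_{\BD}$. Indeed, after extension by zero and mollification, the component of $w$ along a line is bounded by the integral of $|\mathsf{E}w|$ over that line. Cut $\Gamma$ into at most $C$ nearly straight arcs. For each arc, use two orthogonal families of lines transversal to it. Each such line meets the $\lambda$-neighborhood of the arc in length at most $C\lambda$, which proves the bound.

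By \eqref{eq:step1}, $\lambda\Ex\tilde\Delta\le CR^2$. Since $y=\hat x+\lambda p$ and $\Phi(y)=\|\hat x\|^2/2$, we obtain
\begin{equation}\label{eq:near}
\begin{aligned}
\Ex\Bigl[\langle y,\tilde x\rangle-\frac12\|\tilde x\|^2-\lambda\TV(\tilde x)\Bigr]&=\Ex\Bigl[\Phi(y)-\lambda\tilde\Delta-\frac12\|\tilde x-\hat x\|^2\Bigr]\\
&\ge\Ex\Phi(y)-CR^2.
\end{aligned}
\end{equation}
Also, $\lambda\TV(\tilde x)=\lambda\tilde\Delta+\langle\xi-u,\tilde x\rangle$. Splitting according to whether $|\xi|\le\eps^{-1/2}$ and using Gaussian tails gives $\Ex\int_U|\xi|\le CR^2\eps^{-1/2}\le CR$. Therefore
\begin{equation}\label{eq:TVsharp}
\lambda\Ex\TV(\tilde x)\le CR.
\end{equation}

\emph{Step 3: Deforming the image and the noise.}
Set $\ell\coloneqq\eps^{6/7}$ and $\eta\coloneqq\eps^{2/7}$. Choose $N$ disjoint disks of radius $\ell$ with centers $z_j\in\Gamma$, where $N$ is of order $1/\ell$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1/2]$ and vanishes on $[3/4,\infty)$. For $a\in[-1,1]^N$, let $F_a$ rotate each point $z$ of the $j$th disk about $z_j$ by the angle $a_j\eta\chi(|z-z_j|/\ell)$, and let it fix all other points. This map preserves area, its inverse is $F_{-a}$, and
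\begin{equation}\label{eq:twist}
|\partial_t^k\nabla F_{ta}|\le C\eta^k\qquad(k=1,2,\ |t|\le1).
\end{equation}

Let the $a_j$ be independent of each other and of $\dot W$. Each equals $\pm1$ with probability $\pi_0/2$ apiece and $0$ otherwise. Then $\xi_a\coloneqq\eps\kappa_h*(\dot W\circ F_a)$ has the law of $\xi$ and is independent of $a$. By the symmetry of $a$, first-order terms vanish in the average $\Ex_a$ over $a$. Change of variables and \eqref{eq:twist} therefore give
\[
\Ex_a\TV(\tilde x\circ F_a)\le(1+C\eta^2)\TV(\tilde x).
\]
The field $\xi_a\circ F_{-a}$ is the integral of $\eps\dot W(z')$ against the kernel $\kappa_h(F_{-a}z-F_{-a}z')$. By the same symmetry and \eqref{eq:twist}, the average of this kernel differs from $\kappa_h(z-z')$ by at most $C\eta^2h^{-2}1_{\{|z-z'|\le2h\}}$. Hence $\Ex_a[\xi_a\circ F_{-a}]=\xi+\tilde\xi$, where $\tilde\xi$ is centered Gaussian with pointwise variance at most $C\eta^4\eps^2h^{-2}=C\eps^{10/21}$. Splitting according to whether $|\tilde\xi|\le1$ gives
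\[
|\Ex\langle\tilde\xi,\tilde x\rangle|=|\Ex\langle\tilde\xi,\tilde x-f\rangle|\le CR^2.
\]
Use $\tilde x\circ F_a$ as a competitor for the data $f\circ F_a+\xi_a$. From $\psi\le\TV$, \eqref{eq:near}, and \eqref{eq:TVsharp}, we obtain
\begin{equation}\label{eq:lowPhi}
\Ex\Phi(f\circ F_a+\xi)\ge\Ex\Phi(f+\xi)-C(R^2+\eta^2R).
\end{equation}

\emph{Step 4: The noise hides the deformation.}
Put $v_a\coloneqq f\circ F_a-f$. Each circle of radius at most $\ell$ about $z_j$ meets $\Gamma$ in two nearly antipodal points. Thus, if $a_j\ne0$, the squared norm of $v_a$ on the $j$th disk lies between $c\eta\ell^2$ and $C\eta\ell^2$, where $\eta\ell^2=\eps^2$. Since $\|f\circ F_a\|=\|f\|$,
\[
\Ex\langle f,v_a\rangle=-\frac12\Ex\|v_a\|^2\le-c\pi_0\eps^{8/7}.
\]

Project $v_a/\eps+\dot W$ onto the finite-dimensional span of the possible functions $v_a$. Its law is a product over the disks. Each factor has Gaussian density $1+\pi_0(H_j-1)$, where $H_j$ is an average of likelihood ratios for shifts of norm at most $C$. Each factor therefore has $\chi^2$ divergence at most $C\pi_0^2$, and the total Kullback--Leibler divergence is at most $C\pi_0^2N$. Fact \ref{fact:T2} gives a coupling with a white noise $\dot W'$ such that
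\[
v_a+\eps\dot W=\eps\dot W'+g,\qquad\Ex\|g\|^2\le C\pi_0^2\eps^{8/7}.
\]
Set $y'\coloneqq f+\eps\kappa_h*\dot W'$ and $g'\coloneqq\kappa_h*g+v_a-\kappa_h*v_a$. Then $f\circ F_a+\xi=y'+g'$ and $\Ex g'=\Ex v_a$. Since $\|v_a\|_\infty+\TV(v_a)\le C$, we also have $\Ex\|g'\|^2\le C(\pi_0^2\eps^{8/7}+h)$. The data $y'$ have the law of $y$, so
\begin{align*}
\Ex\Phi(y'+g')-\Ex\Phi(y')&\le\Ex\langle\nabla\Phi(y'),g'\rangle+\frac12\Ex\|g'\|^2\\
&\le\Ex\langle f,v_a\rangle+\frac12R^2+\Ex\|g'\|^2.
\end{align*}
Combining this with \eqref{eq:lowPhi} and dividing by $\eps^{8/7}$ gives $c\pi_0\le C(\pi_0^2+c_*+\eps^{4/21})$. This is false if we choose $\pi_0$, then $c_*$, and then $\eps$ small enough.
\end{proof}

\section{Conclusion}
\label{sect:conclusion}

We proved that Moreau enhancement of TV and TGV gives overall convex models that are minimax optimal, up to logarithms, for piecewise constant images with separated smooth edges and contrast bounded below. This holds for noisy compressive measurements and for denoising. In denoising, the enhancement improves the exponent of the risk.

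The results concern the continuum model, and we have not analyzed a discretization of the penalty. The image class excludes junctions and jumps of the gradient across an edge. The lower bound for the unenhanced model is proved only for denoising and for a fixed seed function.

\appendix

\section{Validity of Assumption \ref{asmp:A}}
\label{app:validity}

Fix $f\in\mathcal F$. We first construct a set $\mathcal A$ of at most $\eps^{-C}$ functions of norm at most $1$ such that every $g\in\BV(\Omega)$ has an expansion $g=\sum_{a\in\mathcal A}c_aa+g_*$ with
\begin{equation}\label{eq:atoms}
\sum_a|c_a|\le CL\bigl[(\cS(g)\|g\|_{\BV})^{1/2}+\eps\|g\|_{\BV}\bigr],\qquad\|g_*\|_1\le\eps^{20}\|g\|_{\BV}.
\end{equation}

Let $\tilde g$ be a function of bounded variation on the unit square, and let $k\ge0$ be an integer. Let $P_j$ average over the dyadic rectangles of size $2^{-j}\times2^{-j-k}$. The Poincar\'e inequality gives
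\[
\|\tilde g-P_j\tilde g\|_1\le C2^{-j}\bigl(\|D_1\tilde g\|_{\cM}+2^{-k}\|D_2\tilde g\|_{\cM}\bigr).
\]
Expand $P_0\tilde g$ and each $P_{j+1}\tilde g-P_j\tilde g$ in $L^2$-normalized indicators of rectangles. In each of these expansions, the absolute values of the coefficients sum to at most
\begin{equation}\label{eq:rect}
C2^{k/2}\bigl(\|\tilde g\|_1+\|D_1\tilde g\|_{\cM}\bigr)+C2^{-k/2}\|D_2\tilde g\|_{\cM}.
\end{equation}
We stop after $CL$ scales, which makes the remainder as small as required.

Take cutoffs $\zeta_i=\zeta_i(r)$ equal to $1$ within distance $\rho$ of $\Gamma_i$ and supported within distance $2\rho$. The function $(1-\sum_i\zeta_i)g$ has $\BV$ norm at most $C\cS(g)$. We extend it by zero to a square and use $k=0$. Each $\zeta_ig$, written in the coordinates $(s,r)$ rescaled to the unit square, satisfies
\[
\|\tilde g\|_1+\|D_1\tilde g\|_{\cM}\le C\cS(g),\qquad\|D_2\tilde g\|_{\cM}\le C\|g\|_{\BV}.
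\]
For this part, choose $2^{-k}$ within a factor $2$ of $\max\{\cS(g)/\|g\|_{\BV},\eps^2\}$. Let $\mathcal A$ contain all the indicators that can occur, mapped back to $\Omega$ and divided by a constant. Then \eqref{eq:rect} gives \eqref{eq:atoms}.

{\it For Example \ref{exmp:obs}(a):}
Let $\Pi$ project onto the span of the pixel indicators, so that $A=A\Pi$. The Poincar\'e inequality on the pixels and the trace inequality in a boundary strip give $\|g-\Pi g\|_1\le Ch\|g\|_{\BV}$. This proves (i).

For $a,a'\in\mathcal A$, both $\langle Aa,Aa'\rangle$ and $\langle n,Aa\rangle$ are averages of $d$ independent variables with subexponential norm at most $C$. Their means are $\langle\Pi a,\Pi a'\rangle$ and $0$. By Bernstein's inequality \cite[Section 2.8]{Vershynin} and a union bound, with probability at least $1-C\eps^{10}$, all of them lie within $C\eps\sqrt L$ of their means. With the same probability bound, $\|n\|\le C$ and the Hilbert--Schmidt norm of $A$ is at most $C/h$.

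Insert the expansions of $g$ and $g'$. The sums over $\mathcal A$ satisfy (ii) and (iii) with $\delta=C\eps L^{5/2}$. We have $\|\Pi g_*\|\le\|g_*\|_1/h$ and $h\ge\eps^4$. The remainders therefore contribute at most $C\eps^8\|g\|_{\BV}\|g'\|_{\BV}$ to (ii) and $C\eps^8\|g\|_{\BV}$ to (iii). These are covered by the second term of $\cG$.

{\it For Example \ref{exmp:obs}(b):}
Take $\Pi=\mathrm{Id}$, so that (i) and (ii) are trivial. Each $\langle\xi,a\rangle$ is centered Gaussian with variance at most $\eps^2$. The Sobolev embedding gives $\Ex\|\xi\|_\infty^2\le C\Ex\|\xi\|_{H^2}^2\le C\eps^2h^{-6}=C\eps^{-6}$. Thus, with probability at least $1-C\eps^{10}$, we have $\max_a|\langle\xi,a\rangle|\le C\eps\sqrt L$ and $\|\xi\|_\infty\le\eps^{-8}$. Then \eqref{eq:atoms} gives (iii) with $\delta=C\eps L^{3/2}$.

\section{Proof of Minimax Lower Bound}
\label{app:minimax}

Start from the disk of radius $1/2$. Divide its boundary into $N$ equal arcs, and on any subset of them add a smooth radial bump of height $cN^{-2}$. The indicators of these sets belong to $\mathcal F$. The squared distance between two of them is comparable to $N^{-3}$ times the number of arcs on which they differ. By the Varshamov--Gilbert bound, at least $2^{N/8}$ of them have pairwise squared distances between $cN^{-2}$ and $CN^{-2}$.

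In both observation models, the Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is at most $C\eps^{-2}\|f-f'\|^2$. In Example \ref{exmp:obs}(a), the data include $A$, and we use $\Ex\|Ag\|^2\le\|g\|^2$. If $N$ is a large multiple of $\eps^{-2/3}$, these divergences are a small multiple of $N$. Fano's inequality \cite[Chapter 2]{Tsybakov} then gives Theorem \ref{theo:rates}(c).

\end{document}
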